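# Stability to Edge Edits Makes Message Passing Generalize, but Not Subgraph GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rademacher bounds for Graph Neural Networks (GNNs) draw on two resources: an invariant that limits expressive power, and a metric in which the network is Lipschitz. We determine what the two achieve together when the metric is the normalized edit distance. On random graphs with $n$ nodes, either resource alone leaves the complexity bounded away from zero up to $2^{\Omega(n^2)}$ samples. Yet the class of all edit-Lipschitz functions that are invariant under the 1-dimensional Weisfeiler–Leman test (1-WL) generalizes independently of $n$. Its worst-case Rademacher complexity on $m$ samples has exact order $1/\sqrt{\log^* m}$. This covers stable message-passing networks of any depth, width and aggregation. The effect disappears once a single node may be marked: stable subgraph GNNs, and all higher levels of the WL hierarchy, need $2^{\Omega(n^2)}$ samples. The reason is a resilient form of the Babai–Erdős–Selkow theorem. Even after an adversary flips a small constant fraction of the pairs of a random graph, marking one node lets color refinement isolate most of the others. Finally, we show that 1-WL invariance turns stability in edit distance into continuity in cut distance, which bounds the population complexity under every graphon.

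## 1 Introduction

The expressive power of a GNN is usually measured by a graph invariant. Message-passing GNNs (MPGNNs) correspond to 1-WL [23, 18], while subgraph GNNs and higher-order networks correspond to finer invariants [4, 11]. A basic question is what this extra power costs in training data.

Morris et al. [19] tied the VC dimension of MPGNNs to the number of 1-WL classes. Carrasco et al. [7] proved a data-dependent version for any invariant: if a sample of size $m$ has class frequencies $\mu_j$, its empirical Rademacher complexity is at most $\sum_j\sqrt{\mu_j/m}$. They refined this bound for Lipschitz classes, proposed passing to a quotient when the metric is finer than the invariant, and asked how the population complexity behaves on graphon samples.

Counting classes, however, says little about typical graphs. Since 1-WL already identifies almost every graph [3], the count is nearly the same at all levels of the WL hierarchy. Geometric analyses avoid this problem by proving that a given architecture is Lipschitz in a suitable metric [8, 5, 22]. Bounds that are independent of graph size have been obtained in this way [15, 21, 1], for networks of fixed depth with a prescribed aggregation and Lipschitz bounds on every layer. It is then hard to tell whether the invariant contributes anything, because changing the architecture also changes the metric.

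We keep the metric fixed and vary only the invariant. Our sole regularity assumption concerns the function that the network computes: flipping one pair of nodes changes the output by at most $2\lambda/n^2$. Our *contributions* are:

**(i) The exact size-free rate for message passing.** For $\lambda\ge1$, stable 1-WL-invariant functions have worst-case complexity $\Theta(\min\{1,\lambda/\sqrt{\log^*m}\})$ over all graph sizes. The layers may be discontinuous, and the depth and width may grow with $n$.

**(ii) An exponential price for one marked node.** On the uniform random graph $\mathbb G(n,1/2)$, stable MPGNNs have complexity $O(m^{-1/2}+\lambda n^{-1/2})$. Equally stable node-marking GNNs have complexity $\Omega(\min\{1,\lambda\})$ for every $m\le2^{n^2/10}$. The data, the metric and the Lipschitz constant are the same, so the gap comes from expressivity alone.

**(iii) Cut continuity and random graph models.** Stable 1-WL-invariant functions are equicontinuous in cut distance, uniformly in $n$. Under every graphon, their population complexity is at most $m^{-1/2}+o(1)$ as $n\to\infty$. This answers the question of [7] for stable networks.

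## 2 Notation and preliminaries

Let $\mathrm{Tow}(0)=1$, $\mathrm{Tow}(k+1)=2^{\mathrm{Tow}(k)}$ and $\log^*x=\min\{k:\mathrm{Tow}(k)\ge x\}$. The letters $c,C$ denote positive absolute constants that may change between statements.

**Graphs.** Let $\mathcal G_n$ be the set of simple unattributed graphs on $[n]$. We write $A_G$ for the adjacency matrix, $N(x)$ for the neighborhood of $x$, and $\deg(x,X)=|N(x)\cap X|$.

**Metric spaces.** The *edit distance* is
$$\mathrm d(G,H)=\frac1{n^2}\sum_{x,y}|A_G(x,y)-A_H(x,y)|,$$
so one flip costs $2/n^2$. The *cut distance* $\mathrm d_\square(G,H)$ is the minimum, over relabelings of $H$, of
$$\frac1{n^2}\max_{X,Y\subseteq[n]}\Big|\sum_{x\in X,\,y\in Y}(A_G-A_H)(x,y)\Big|.$$
Covering numbers by closed balls of radius $\varepsilon$ are denoted by $\mathcal N(\cdot,\cdot,\varepsilon)$.

**1-Weisfeiler–Leman.** A partition of the nodes into classes $V_i$ is *equitable* if $\deg(x,V_j)$ depends only on $j$ and the class of $x$. These degrees and the class sizes are its *parameters*. Color refinement terminates in an equitable partition, called *stable*, and defines the invariant $T_{\mathrm{WL}}$.

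We use the following standard fact [20]. Two graphs have the same value of $T_{\mathrm{WL}}$ if and only if they have equitable partitions with the same parameters, and in that case their stable partitions are such a pair. The fact also holds for graphs $(G,v)$ in which one node has a special initial color, with the marked nodes forming corresponding singleton classes.

**Node marking.** The invariant $T_{\mathrm{NM}}(G)$ is the multiset of the values $T_{\mathrm{WL}}(G,v)$ for $v\in[n]$. It describes the basic subgraph GNN, which runs an MPGNN once for each marked node and pools the results. An invariant $T$ *refines* $T'$ if $T(G)=T(H)$ implies $T'(G)=T'(H)$. The folklore 2-WL test, and hence every higher level, refines $T_{\mathrm{NM}}$ [11].

**Generalization.** For $S=(G_1,\dots,G_m)$ and independent uniform signs $\sigma_i$, put
$$\mathcal R_S(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(G_i),\qquad \mathcal R_m(\mathcal F)=\mathbb E_{S\sim\mathcal D^m}\mathcal R_S(\mathcal F).$$
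These quantities control the generalization gap for bounded Lipschitz losses; see [7].

## 3 Generalization bounds: From edit distance to its quotients

**Definition 1 (Stable class).** For an invariant $T$ and $\lambda>0$, let $\mathcal F_T^\lambda$ consist of all $f:\mathcal G_n\to[-1,1]$ that are constant on the classes of $T$ and satisfy $|f(G)-f(H)|\le\lambda\,\mathrm d(G,H)$.

Every $\lambda$-Lipschitz network bounded by $T$, with outputs in $[-1,1]$, belongs to this class. Conversely, $\mathcal G_n$ is finite. Hence an architecture that separates the classes of $T$, followed by a large enough multilayer perceptron, realizes every member.

**Definition 2 (Quotient distance).** A *chain* is a sequence of graphs in $\mathcal G_n$ in which each step either flips one pair, at cost $2/n^2$, or is a *free step* to a graph with the same value of $T$. Let $\mathrm d_T(G,H)$ be the least cost of a chain from $G$ to $H$.

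A function with values in $[-1,1]$ lies in $\mathcal F_T^\lambda$ exactly when it is $\lambda$-Lipschitz for $\mathrm d_T$. We abbreviate the subscript $T_{\mathrm{WL}}$ to $\mathrm{WL}$.

The quotient in [7] is formed inside the sample, so it has no effect when the sample graphs are pairwise distinguishable. Chains may leave the sample, and this is the source of our upper bounds.

### 3.1 Stable message passing

**Theorem 1 (Exact rate).** *For all $\lambda\ge1$ and $m\ge2$,*
$$c\min\Big\{1,\frac{\lambda}{\sqrt{\log^*m}}\Big\}\le\sup_n\ \sup_{S\in\mathcal G_n^m}\mathcal R_S(\mathcal F^\lambda_{\mathrm{WL}})\le C\min\Big\{1,\frac{\lambda}{\sqrt{\log^*m}}\Big\}.$$
*The lower bound also holds for $\mathcal R_m$ under a suitable distribution.*

The geometric counterpart of this rate is as follows.

**Theorem 2 (Size of the quotient).** *For $0<\varepsilon\le1$,*
$$\mathrm{Tow}(\lfloor c\varepsilon^{-2}\rfloor)\le\sup_n\mathcal N(\mathcal G_n,\mathrm d_{\mathrm{WL}},\varepsilon)\le\mathrm{Tow}(\lceil C\varepsilon^{-2}\rceil).$$

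Both theorems are proved in Appendices C.1 and C.3. Graphs with a coarse equitable partition are rare, but every large graph is close to one. A stable MPGNN is therefore nearly determined by its values on boundedly many 1-WL classes, even if the data never visits them. For the lower bounds, we construct graphs on which color refinement stays almost discrete after any $cn^2/\sqrt{\log^*n}$ flips.

The upper bound has a version for classifiers that needs no Lipschitz assumption. Say that $f$ is *$\varepsilon$-certified to output $y$ at $G$* if $f(H)=y$ whenever $\mathrm d(G,H)\le\varepsilon$.

**Corollary 3 (Certified predictions).** *Let $0<\varepsilon\le1$, and draw $m$ independent examples from any distribution on $\mathcal G_n\times\{\pm1\}$. With probability at least $1-\delta$, every 1-WL-invariant classifier $f$ satisfies*
$$\Pr_{(G,y)}[f\text{ is $\varepsilon$-certified to output }-y\text{ at }G]\le\widehat L_\varepsilon(f)+\sqrt{\frac{\mathrm{Tow}(\lceil C\varepsilon^{-2}\rceil)+\ln(1/\delta)}{2m}}.$$
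*Here $\widehat L_\varepsilon(f)$ is the fraction of training examples at which $f$ is not $\varepsilon$-certified to output the correct label.*

### 3.2 Beyond message passing

A random graph can be made regular with $O(n^{3/2})$ flips, after which 1-WL sees only its order and degree. Node marking withstands a quadratic number of flips.

**Theorem 4 (Resilience of node marking).** *Let $n$ be sufficiently large and $G\sim\mathbb G(n,1/2)$. With probability at least $1-2^{-n^2/140}$, every $H$ with $\mathrm d(G,H)\le1/800$ has a node $v$ such that the stable partition of $(H,v)$ has at least $0.9n$ singleton classes.*

**Theorem 5 (Price of one marked node).** *Let $T$ refine $T_{\mathrm{NM}}$, let $n$ be sufficiently large, and let $\mathcal D=\mathbb G(n,1/2)$. For all $\lambda>0$ and $m\le2^{n^2/10}$,*
$$\mathcal R_m(\mathcal F_T^\lambda)\ge\frac12\min\Big\{1,\frac\lambda{3200}\Big\},\qquad\text{whereas}\qquad\mathcal R_m(\mathcal F^\lambda_{\mathrm{WL}})\le\frac1{\sqrt m}+\frac{11\lambda}{\sqrt n}.$$
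*Moreover, $\mathcal F_T^\lambda$ realizes every sign pattern, with margin $\min\{1,\lambda/3200\}$, on some set of at least $2^{n^2/10-2}$ graphs.*

The proofs are in Appendices C.4 and C.5. By the last assertion, the obstacle applies to every distribution-free learning algorithm, and not only to uniform convergence. The order $n^2$ in the exponent is optimal, since $|\mathcal G_n|\le2^{n^2/2}$.

*Remark.* Neither hypothesis of Theorem 1 can be dropped. Taking $T$ to be the isomorphism type in Theorem 5 shows that stability alone does not suffice. For invariance alone, draw $m\le2^{n^2/10}$ graphs from $\mathbb G(n,1/2)$. By [3], each is alone in its 1-WL class within the sample with probability $1-o(1)$. The class of all 1-WL-invariant functions into $[-1,1]$ then has complexity $1-o(1)$.

## 4 Generalization and stability across random graph models

Two independent samples of a graphon can be far apart in edit distance, so stability to edits does not by itself relate the predictions on them. For MPGNNs, the invariant supplies the missing continuity.

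**Theorem 6 (From edit stability to cut continuity).** *For all non-isomorphic $G,H\in\mathcal G_n$,*
$$\mathrm d_{\mathrm{WL}}(G,H)\le\frac{C}{\sqrt{\log^*(1/\mathrm d_\square(G,H))}}.$$
*Hence $|f(G)-f(H)|$ is at most $\lambda$ times this bound for every $f\in\mathcal F^\lambda_{\mathrm{WL}}$.*

For a graphon $W$, the graph $\mathbb G(n,W)$ is obtained by drawing independent uniform points $\xi_1,\dots,\xi_n\in[0,1]$ and joining $x$ to $y$ independently with probability $W(\xi_x,\xi_y)$.

**Corollary 7 (Population complexity).** *Let $n\ge2$.*

*(a) If $\mathcal D$ is a mixture of $J$ distributions of the form $\mathbb G(n,W)$, with arbitrary graphons, then*
$$\mathcal R_m(\mathcal F^\lambda_{\mathrm{WL}})\le\sqrt{J/m}+C\lambda/\sqrt{\log^*n}.$$

*(b) If $\mathcal D$ is a mixture of $J$ stochastic block models, each with $K$ equal blocks and edge probabilities at most $p$, where $np\ge K$, then*
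$$\mathcal R_m(\mathcal F^\lambda_{\mathrm{WL}})\le\sqrt{J/m}+15\lambda\sqrt{Kp/n}.$$

The proofs are in Appendix C.5. Both bounds improve as the graphs grow, however many colors they display. Part (b) also covers sparse graphs of growing degree. Measuring edits relative to $pn^2$ corresponds to $\lambda=\lambda_0/p$, and the last term becomes $15\lambda_0\sqrt{K/(np)}$.

## 5 Conclusion

Under a common stability requirement, expressivity decides whether the sample complexity depends on graph size. It is independent of $n$ for message passing, and exponential in $n^2$ for node marking and all finer invariants. Counting equivalence classes cannot detect this gap. What matters is whether an invariant retains its distinctions after the graph is edited.

**Limitations & Future work.** We treat unattributed graphs, and the distribution-free results use the normalization suited to dense graphs. The rate in Theorem 1 is optimal but too slow for numerical use, and narrower classes admit faster rates [15]. Our lower bounds allow unrestricted depth and width, and those for 1-WL are proved along a sparse sequence of sizes $n$. We have not classified invariants that refine 1-WL without refining node marking, such as 1-WL with triangle counts.

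# Appendix

## A Additional related works

The closest generalization results are those of Levie [15] and Rauchwerger et al. [21]. They derive continuity in a compact graph space from the form of the layers. Theorem 6 derives it from invariance and edit stability alone. Maskey et al. [17] study when expressivity hurts through upper bounds whose metric varies with the invariant. Theorem 5 gives a separation in one fixed metric.

Our results for 1-WL rely on ideas from graph regularity. The upper bound uses the standard energy increment. Regularizing and then correcting degrees to obtain exact 1-WL equivalence appears in Hladký and Hng [14]. The lower-bound construction uses the exponentially refining partitions of Gowers [13]. Its stopped random walk of edge weights comes from Fox and Lovász [10], who proved tower height $\Theta(\varepsilon^{-2})$ for a version of the regularity lemma and also used singular values. Garbe and Hladký [12] showed that approximate degree regularity already requires a tower, of height $\Omega(\varepsilon^{-1/3})$. These lower bounds concern partitions of one graph. A bound on $\mathrm d_T$ must also control arbitrarily many free steps, which is the purpose of Lemma 13.

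Anastos et al. [2] extended the Babai–Erdős–Selkow theorem to random perturbations of an arbitrary graph. Theorem 4 treats the opposite order, an arbitrary perturbation of a random graph. Dahan et al. [9] bound the WL dimension needed to distinguish graphs that are far apart in edit distance. Distinguishing two graphs does not imply that a stable function separates them, as Theorem 5 illustrates for 1-WL.

## B Auxiliary tools

**Kernels.** Norms and inner products of functions on a finite set $V$, or on $V\times V$, refer to the uniform probability measure. A kernel $M$ acts by $(Mg)(x)=\mathbb E_yM(x,y)g(y)$. Its operator and nuclear norms satisfy
$$|\langle M,M'\rangle|\le\|M\|_{\mathrm{op}}\|M'\|_*,\qquad\|M\|_*\le\operatorname{rank}(M)\,\|M\|_{\mathrm{op}}.$$
The *projection* $\Pi$ of a partition averages a function over each class. Thus $\Pi M$ averages the first argument of $M$, and $M\Pi$ averages the second. The partition is equitable for $H$ exactly when $(I-\Pi)A_H\Pi=0$. We write $h_2$ for the binary entropy.

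The first lemma combines the partition bound and the stability bound of [7].

**Lemma 8 (Editing the sample).** *If $\widetilde G_1,\dots,\widetilde G_m$ lie in at most $p$ classes of $T$, then*
$$\mathcal R_S(\mathcal F_T^\lambda)\le\sqrt{\frac pm}+\frac\lambda m\sum_i\mathrm d_T(G_i,\widetilde G_i).$$

*Proof.* Replacing each $G_i$ by $\widetilde G_i$ changes the complexity by at most the second term. If $I_1,\dots,I_p$ are the index sets of the classes, the new complexity is at most
$$\frac1m\sum_j\mathbb E\Big|\sum_{i\in I_j}\sigma_i\Big|\le\frac1m\sum_j\sqrt{|I_j|}\le\sqrt{p/m}.\qquad\square$$

**Lemma 9 (Degree repair).** *Let $V_1,\dots,V_K\subseteq[n]$ be disjoint sets of size $s$. Let $(r_{ij})$ be a symmetric integer matrix with $0\le r_{ij}\le s$, whose diagonal entries are even and less than $s$. For every $G\in\mathcal G_n$ there is a graph $\widetilde G$, whose 1-WL class depends only on $n$, $s$ and $(r_{ij})$, such that*
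$$\mathrm d(G,\widetilde G)\le\frac{2(n-Ks)}n+\frac5{n^2}\sum_{i,j}\sum_{x\in V_i}|\deg_G(x,V_j)-r_{ij}|.$$

*Proof.* Isolate the nodes outside the sets $V_i$, which accounts for the first term. We make the graph inside each $V_i$, and the bipartite graph between each pair $V_i,V_j$, regular of the prescribed degree. The result has an equitable partition with the required parameters.

Fix one of these graphs, with target degree $r$, and put $D=\sum_x|\deg x-r|$. It suffices to use at most $5D/2$ flips.

While some node has degree above $r$, delete an edge at it. Each deletion lowers the total excess and does not raise $\sum_x|\deg x-r|$. After at most $D$ deletions, all degrees are at most $r$ and the total deficit is at most $D$. We now show how to lower a positive deficit by two, using at most three flips.

*Bipartite case.* The two sides have equal deficit, so there are deficient nodes $u,v$ on opposite sides. Choose a non-neighbor $x$ of $u$ on the side of $v$. If $x$ is deficient, add $ux$. Otherwise $\deg x=r>\deg v$, so there is $y\in N(x)\setminus N(v)$. Replace $xy$ by $ux$ and $vy$.

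*Non-bipartite case.* The total deficit is even. Choose distinct deficient nodes $u,v$ if possible, and otherwise let $u=v$ be a node of deficit at least two. If $u$ has a deficient non-neighbor other than itself, join them. Otherwise choose a non-neighbor $x\ne u$, which has degree $r$.

If $u=v$, the set $N(v)\cup\{v\}$ has fewer than $r$ elements. If $u\ne v$, it has at most $r$ elements, one of which is $u\notin N(x)$. In both cases $x$ has a neighbor $y\notin N(v)\cup\{v\}$. Replace $xy$ by $ux$ and $vy$. $\square$

The next lemma is the Gilbert–Varshamov construction, started from a Hadamard code.

**Lemma 10 (Codes).** *Let $K\ge2^{10}$ be a power of two. There are $2^{K/8}$ words in $\{\pm1\}^K$ with pairwise Hamming distance at least $K/4$. They can be split into groups of size $2K$ such that the coordinates of a uniform word from any one group are centered and orthonormal.*

*Proof.* Index the coordinates by $\mathbb F_2^{\log_2K}$. The characters and their negatives form a multiplicative group $\Lambda$ of order $2K$ and minimum distance $K/2$. On every coset of $\Lambda$, the coordinates are centered and orthonormal.

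Suppose a group containing $\Lambda$ has minimum distance at least $K/4$ and order below $2^{K/8}$. The balls of radius $K/4$ around its elements cover at most $2^{(1/8+h_2(1/4))K}<2^K$ words. Adjoining an uncovered word doubles the group and preserves the distance bound. Repeat until the order is $2^{K/8}$, and split the result into cosets of $\Lambda$. $\square$

**Lemma 11 (Invariant subspaces).** *Let $Z\subseteq\mathbb F_2^n$ be a subspace of dimension $z$, and put $k=\min\{z,n-z\}$. For $H\sim\mathbb G(n,1/2)$,*
$$\Pr[A_HZ\subseteq Z]\le2^{-k(n-3k/2-1/2)}.$$

*Proof.* Over $\mathbb F_2$, the matrix $A_H$ defines a uniformly random alternating form. The event says that this form vanishes on $Z^\perp\times Z$.

Let $j=\dim(Z\cap Z^\perp)\le k$. Extend a basis of $Z\cap Z^\perp$ to a basis of $Z$ and to a basis of $Z^\perp$. Their union is linearly independent, so the values of the form on its unordered pairs of distinct elements are independent uniform bits. Exactly $z(n-z)-j(j+1)/2$ of these bits must vanish. This number is at least $k(n-k)-k(k+1)/2$. $\square$

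## C Proofs

### C.1 Upper bounds for 1-WL

**Proposition 12.** *Let $q\ge2$ be an integer. For every $n$ there is a map $G\mapsto\widetilde G$ on $\mathcal G_n$ with $\mathrm d(G,\widetilde G)\le32/q$, whose image meets at most $\mathrm{Tow}(5q^2)$ classes of 1-WL. Moreover, $\mathrm d_\square(G,H)\le1/\mathrm{Tow}(5q^2)$ implies $\mathrm d_{\mathrm{WL}}(G,H)\le69/q$.*

*Proof.* Define $K_0=q$, $K_{t+1}=qK_t(q+1)^{K_t}$ and $K_*=K_{q^2}$. Each step increases the tower height by at most three, so $K_*\le\mathrm{Tow}(q+3q^2)$. Consequently
$$2^{(qK_*)^2}\le\mathrm{Tow}(q+3q^2+3)\le\mathrm{Tow}(5q^2).\tag{1}$$
If $n<qK_*$, take $\widetilde G=G$. Both assertions then follow from (1), since $|\mathcal G_n|\le2^{n^2}$ and since $\mathrm d_\square<n^{-2}$ forces isomorphism.

Assume $n\ge qK_*$. Let $V$ consist of the first $K_*\lfloor n/K_*\rfloor$ nodes, so that $n-|V|\le n/q$. Let $A$ be the restriction of $A_G$ to $V\times V$.

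**Refinement.** We build nested partitions $\mathcal P_t$ of $V$ into $K_t$ equal parts, with projections $\Pi_t$, for $0\le t\le q^2$. Choose $\mathcal P_0$ arbitrarily. Given $\mathcal P_t$, assign to each node $x$ the profile
$$\big(\lfloor q\deg(x,X)/|X|\rfloor\big)_{X\in\mathcal P_t}.$$
Sort each part by profile and cut it into $q(q+1)^{K_t}$ equal intervals. These intervals form $\mathcal P_{t+1}$.

There are at most $(q+1)^{K_t}$ profiles, so at most a fraction $1/q$ of the intervals contain more than one. On every other interval, the rows of $A\Pi_t$ agree entrywise up to $1/q$. Therefore
$$\|A\Pi_t-\Pi_{t+1}A\Pi_t\|_1\le2/q.$$

The kernels $B_t=\Pi_tA\Pi_t$ have orthogonal increments and $L^2$ norm at most one. Hence $\|B_{t+1}-B_t\|_2\le1/q$ for some $t<q^2$. Since $\Pi_{t+1}A\Pi_t-B_t=(B_{t+1}-B_t)\Pi_t$, this $t$ satisfies
$$\|A\Pi_t-B_t\|_1\le3/q.\tag{2}$$

**Rounding.** Let $V_i$ be the parts of $\mathcal P_t$, which have size $s\ge q$. Let $b_{ij}$ be the value of $B_t$ on $V_i\times V_j$. Set $r_{ii}=0$, and $r_{ij}=\lfloor s\lfloor qb_{ij}\rfloor/q\rfloor$ for $i\ne j$. Off the diagonal we have $|r_{ij}/s-b_{ij}|\le2/q$, and the diagonal blocks have total measure at most $1/q$. With (2), this gives
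$$\sum_{i,j}\sum_{x\in V_i}|\deg_G(x,V_j)-r_{ij}|\le6n^2/q.\tag{3}$$
Lemma 9 yields $\widetilde G$ with $\mathrm d(G,\widetilde G)\le2/q+30/q$. Its class is determined by $t$ and the integers $\lfloor qb_{ij}\rfloor$. There are at most $q^2(q+1)^{K_*^2}\le2^{(qK_*)^2}$ possibilities, and (1) applies.

**Cut distance.** Relabel $H$ so that it attains $\mathrm d_\square(G,H)$. For each $j$, splitting the nodes by the sign of the difference gives
$$\sum_x|\deg_G(x,V_j)-\deg_H(x,V_j)|\le2n^2\mathrm d_\square(G,H).$$
By (1), the sum over $j$ is at most $n^2/q$. So (3) holds for $H$ with $7$ in place of $6$. By Lemma 9, $H$ is within $37/q$ of a graph that is 1-WL-equivalent to $\widetilde G$. $\square$

**Upper bounds in Theorems 1 and 2.** For Theorem 2, take $q=\lceil32/\varepsilon\rceil$. For Theorem 1, the trivial bound $\mathcal R_S\le1$ lets us assume $\log^*m\ge22$. Take $q=\lfloor\sqrt{(\log^*m-2)/5}\rfloor\ge2$, so that $\mathrm{Tow}(5q^2)\le\log_2m$. Lemma 8 gives
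$$\mathcal R_S(\mathcal F^\lambda_{\mathrm{WL}})\le\sqrt{\frac{\log_2m}m}+\frac{32\lambda}q\le\frac{C\lambda}{\sqrt{\log^*m}}.\qquad\square$$

**Proof of Corollary 3.** Take $q=\lceil32/\varepsilon\rceil$ and put $\tilde f(G)=f(\widetilde G)$. There are at most $2^{\mathrm{Tow}(5q^2)}$ such classifiers. If $f$ is $\varepsilon$-certified to output a label at $G$, then $\tilde f(G)$ is that label. Thus the left side of the claim is at most the population error of $\tilde f$, and the training error of $\tilde f$ is at most $\widehat L_\varepsilon(f)$. Hoeffding's inequality and a union bound finish the proof. $\square$

### C.2 From resilience to lower bounds

Call a partition of $[n]$ *nearly discrete* if at most $n/10$ nodes lie in non-singleton classes. Call $G$ *spread* if the neighborhoods of any two distinct nodes differ in at least $0.3n$ elements.

**Definition 3 (Resilience).** A graph $G$ is *$(T,\rho)$-resilient* if, whenever $\mathrm d(G,H)\le\rho$ and $T(H')=T(H)$, the graphs $H$ and $H'$ have nearly discrete equitable partitions with the same parameters.

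A free step can still rewire the non-singleton nodes, and such changes could accumulate along a chain. The next lemma shows that a cheap chain involves few nodes in its free steps altogether.

**Lemma 13 (Chains).** *Let $n\ge20$ and $0<\rho\le1/800$. Suppose $G$ is spread and $(T,\rho)$-resilient. If $\mathrm d_T(G,G')<\rho/2$, then some relabeling of $G'$ is within edit distance $\rho$ of $G$.*

*Proof.* Put $\beta=\sqrt{\rho/2}\le1/40$. Take a chain $G=H_0,\dots,H_k=G'$ with $F$ flips, where
$$F<\rho n^2/4\le\beta n^2/80.\tag{4}$$
We process the steps in order and maintain a set $U$ of nodes, initially empty. The invariant is that the current graph differs from $G$ only in pairs already flipped and in pairs inside $U$. As long as $|U|\le\beta n$, the current graph is therefore within $\rho/2+\beta^2=\rho$ of $G$.

At a free step $H_i\to H_{i+1}$, resilience supplies two nearly discrete equitable partitions with the same parameters. Relabel the entire remaining chain by one permutation so that these partitions coincide. The result is again a chain with $F$ flips. Let $Y$ be the union of the non-singleton classes. Adjacency to a singleton is determined by the parameters, which has two consequences:

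- The graphs $H_i$ and $H_{i+1}$ differ only inside $Y$.
- Each node of $Y$ has the same neighbors outside $Y$ as some other node of $Y$.

Add $Y$ to $U$. If $|U|\le\beta n$ to the end, the lemma follows. Otherwise stop just after the first step at which $|U|>\beta n$, and fix this set $U$. It satisfies $|U|\le\beta n+n/10\le n/5$.

For $u\in U$, consider the sets $\tau_i(u)=N_{H_i}(u)\setminus U$ up to the stopping time. They form a walk in the hypercube of subsets of $[n]\setminus U$. Free steps move none of these walks, and a flip moves at most one of them, along one edge. Their union $\Gamma$ therefore has at most $F$ edges.

Since $G$ is spread, the starting points $\tau_0(u)$ have pairwise distance at least $n/10$. By the second property above, every walk meets another one. So $\Gamma$ contains a path from each starting point to another starting point.

Keep the first $\lfloor n/20\rfloor$ edges of each path. The segments of different nodes share no edge, since a shared edge would put their starting points at distance less than $n/10$. Hence
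$$F\ge|U|\lfloor n/20\rfloor\ge\beta n^2/40,$$
which contradicts (4). $\square$

**Lemma 14 (Isolated samples).** *Let $n\ge10^4$, $0<\rho\le1/800$ and $m\le2^{n^2/10}$. Let $\mathcal D$ have independent edges with probabilities in $[1/4,3/4]$. Suppose that $G\sim\mathcal D$ is $(T,\rho)$-resilient with probability at least $0.9$. Then, with $\gamma=\min\{1,\lambda\rho/4\}$,*
$$\mathcal R_m(\mathcal F_T^\lambda)\ge\gamma/2.$$
*There are also at least $m/2$ graphs at pairwise $\mathrm d_T$-distance at least $\rho/2$, on which $\mathcal F_T^\lambda$ realizes every sign pattern with margin $\gamma$.*

*Proof.* Two independent Bernoulli variables with means in $[1/4,3/4]$ differ with probability at least $3/8$. By Hoeffding's inequality, $G_i$ fails to be spread with probability at most $n^2e^{-2(0.07)^2(n-2)}<0.01$.

Likewise, for $j\ne i$, a fixed relabeling of $G_j$ is within $\rho$ of $G_i$ with probability at most $\exp(-\frac29\binom n2)\le e^{-n^2/10}$. The union bound over $j$ and over relabelings is $m\,n!\,e^{-n^2/10}<0.01$.

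Let $I$ be the set of indices $i$ such that $\mathrm d_T(G_i,G_j)\ge\rho/2$ for all $j\ne i$. By Lemma 13, each index lies in $I$ with probability at least $0.88$. In particular, $\mathbb E|I|\ge m/2$.

Given signs $\sigma_i$, define
$$f(H)=\sum_{i\in I}\sigma_i\min\big\{1,\ \lambda\,(\rho/4-\mathrm d_T(H,G_i))_+\big\}.$$
The summands are $\lambda$-Lipschitz for $\mathrm d_T$ and have disjoint supports. If $H$ and $H'$ lie in the supports of distinct summands $i$ and $j$, then
$$|f(H)-f(H')|\le\lambda\big(\rho/2-\mathrm d_T(H,G_i)-\mathrm d_T(H',G_j)\big)\le\lambda\,\mathrm d_T(H,H').$$
So $f\in\mathcal F_T^\lambda$. It takes the value $\gamma\sigma_i$ at $G_i$ for $i\in I$ and vanishes on the other sample graphs. Thus $\mathcal R_S\ge\gamma|I|/m$. Taking expectations proves the first claim, and a sample with $|I|\ge m/2$ proves the second. $\square$

### C.3 Lower bounds for 1-WL

**Proposition 15.** *There is a constant $0<c_0\le1/800$ with the following property. For every integer $L\ge1$ there are $n\ge\max\{10^4,\mathrm{Tow}(L)\}$ and a distribution on $\mathcal G_n$, with independent edges of probabilities in $[1/4,3/4]$, whose samples are $(T_{\mathrm{WL}},c_0/\sqrt L)$-resilient with probability at least $0.9$.*

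*Proof.* Set
$$K_1=2^{40},\qquad K_{t+1}=2^{K_t/8},\qquad n=K_{L+1},$$
$$\eta=K_1^{-1/2},\qquad\kappa=\frac1{20K_1},\qquad\theta=\frac\kappa{\sqrt L},\qquad c_0=\eta\kappa.$$
Each $K_t$ is a power of two, and $K_{t+1}\ge2K_t^2$. Induction gives $K_t\ge64\,\mathrm{Tow}(t)$.

**Construction.** Fix nested partitions $\mathcal P_1,\dots,\mathcal P_{L+1}$ of $[n]$, where $\mathcal P_t$ has $K_t$ equal cells. The last partition consists of singletons. Write $[x]_t\in[K_t]$ for the index of the cell of $x$.

For $t\le L$, assign the words of Lemma 10 of length $K_t$ bijectively to the cells of $\mathcal P_{t+1}$. Do this so that the words inside each cell of $\mathcal P_t$ form a union of groups, which is possible because $2K_t$ divides $K_{t+1}/K_t$. Let $w_t(x)$ be the word of the cell containing $x$. For uniform $x$, conditionally on $[x]_t$, its coordinates are centered and orthonormal. Put
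$$s_t(x,y)=w_t(x)_{[y]_t}.$$
Starting from $X_1=0$, define the following symmetric kernels, with products taken pointwise:
$$a_t=\mathbf 1\{|X_t|\le1/10\},\qquad M_t=a_t\cdot(s_t+s_t^\top),\qquad X_{t+1}=X_t+\theta M_t.$$
Both $X_t$ and $a_t$ depend only on $([x]_t,[y]_t)$, and $M_t$ has mean zero given this pair. Thus $(X_t)$ is a martingale with $|X_t|\le1/10+2\theta$ and $\|X_t\|_2^2\le4\theta^2L$. By Chebyshev's inequality,
$$\Pr_{x,y}[a_t(x,y)=0]\le400\kappa^2.\tag{5}$$
With $u(x)=[x]_1\in[K_1]$, let
$$W(x,y)=\tfrac12+\theta\big(u(x)+u(y)\big)+X_{L+1}(x,y)\in[\tfrac14,\tfrac34].$$
The random graph $G$ contains each pair $xy$ independently with probability $W(x,y)$.

**Spectral estimates.** Let $g$ be a function with mean $g_j$ on the $j$th cell of $\mathcal P_t$. Applying the kernel $a_t\cdot s_t$ to $g$ gives the function
$$x\mapsto K_t^{-1}\sum_ja_t(x,j)\,w_t(x)_j\,g_j,$$
where $a_t(x,j)$ is the value of $a_t(x,\cdot)$ on that cell. By conditional orthonormality, its squared norm is at most $K_t^{-2}\sum_jg_j^2\le\|g\|_2^2/K_t$. The kernel also has rank at most $K_t$. Adding its transpose, we obtain
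$$\|M_t\|_\infty\le2,\qquad\|M_t\|_{\mathrm{op}}\le2K_t^{-1/2},\qquad\|M_t\|_*\le2K_t^{1/2}.\tag{6}$$

Let $\Xi=A_G-W$. In the expansion of $\operatorname{tr}\Xi^4$, every term with four distinct nodes has mean zero. Hence $\mathbb E\|\Xi\|_{\mathrm{op}}^4\le6/n$. With probability at least $0.9$,
$$\|\Xi\|_{\mathrm{op}}\le(60/n)^{1/4}\le3\cdot2^{-K_L/32}\le\frac{\eta\theta}{2\sqrt{K_L}}.\tag{7}$$
The last inequality holds because its right side is at least $K_L^{-5/2}/40$.

Fix $G$ satisfying (7), a graph $H$ with $\mathrm d(G,H)\le\eta\theta=c_0/\sqrt L$, and any equitable partition $\mathcal Q$ of $H$. It suffices to show that $\mathcal Q$ is nearly discrete.

Let $\Pi$ be the projection of $\mathcal Q$, and put $\Phi(M)=(I-\Pi)M\Pi$. The map $\Phi$ does not increase operator or nuclear norms, and it at most doubles the $L^1$ and $L^\infty$ norms. Since $\Phi(A_H)=0$, we have $\|\Phi(A_G)\|_1\le2\eta\theta$. With $\bar u=(I-\Pi)u$ and $\varphi_t=\Phi(M_t)$,
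$$\Phi(A_G)(x,y)=\theta\bar u(x)+\theta\sum_{t=1}^L\varphi_t(x,y)+\Phi(\Xi)(x,y).\tag{8}$$

Choose $x$ uniformly, and then $x'$ uniformly from the $\mathcal Q$-class of $x$. The node $x'$ is also uniform, and every function $g$ satisfies
$$\mathbb E(g(x)-g(x'))^2=2\|(I-\Pi)g\|_2^2,\qquad\|(I-\Pi)g\|_1\le\mathbb E|g(x)-g(x')|.\tag{9}$$
We prove by induction that $b_t:=\Pr\big[[x]_t\ne[x']_t\big]$ is at most $1/64$ for all $t\le L+1$.

**Step 1: the first level.** Apply (8) to the constant function $1$. By (6) and (7),
$$\|\bar u\|_1\le2\eta+\sum_t2K_t^{-1/2}+\eta\le6\eta.$$
The function $u$ is integer-valued, and $u(x)-u(x')=\bar u(x)-\bar u(x')$. Therefore $b_1\le12\eta\le1/64$.

**Step 2: separating the levels.** For $i<j$, (6) gives
$$|\langle\varphi_i,\varphi_j\rangle|\le\|\varphi_i\|_*\|\varphi_j\|_{\mathrm{op}}\le4\sqrt{K_i/K_j}\le4K_j^{-1/4}.$$
These bounds sum to less than $\eta$ over all pairs $i<j$. Also $|\langle\Phi(\Xi),\varphi_t\rangle|\le\eta\theta$, by (6) and (7).

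Take the inner product of (8) with $\varphi_t$, divide by $\theta$, and use $\|\varphi_t\|_\infty\le4$. For every $t\le L$ we obtain
$$\|\varphi_t\|_2^2\le8\eta+24\eta+\eta+\eta=34\eta.\tag{10}$$

**Step 3: passing to the next level.** Assume $b_t\le1/64$, where $t\le L$. Given $x,x'$, let $h=M_t(x,\cdot)-M_t(x',\cdot)$. Applying (9) to each column of $M_t\Pi$, and then using (10), gives
$$\mathbb E_{x,x'}\|\Pi h\|_2^2=2\|\varphi_t\|_2^2\le68\eta.\tag{11}$$
Call $x$ *active* if $a_t(x,\cdot)$ vanishes on at most a fraction $1/32$ of the nodes. By (5), the fraction of inactive nodes is at most $12800\kappa^2$.

Suppose that $x,x'$ are both active and $[x]_{t+1}\ne[x']_{t+1}$. The function
$$g=\tfrac12\big(s_t(x,\cdot)-s_t(x',\cdot)\big)$$
takes values in $\{0,\pm1\}$ and is constant on the cells of $\mathcal P_t$. The distance of the code gives $\|g\|_2^2\ge1/4$. The functions $s_t(\cdot,x)$ and $s_t(\cdot,x')$ have mean zero on each cell of $\mathcal P_t$, so they are orthogonal to $g$.

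If $a_t$ were identically one, we would therefore have $\langle g,h\rangle=2\|g\|_2^2\ge1/2$. Each of the two masks changes this value by at most $2/32$, so $\langle g,h\rangle\ge3/8$.

By (9), $\|(I-\Pi)g\|_1\le2b_t$. Since $\|g\|_2\le1$ and $\|h\|_\infty\le4$,
$$\|\Pi h\|_2\ge\langle\Pi g,h\rangle\ge\tfrac38-8b_t\ge\tfrac14.$$
Markov's inequality and (11) now yield
$$b_{t+1}\le16\cdot68\eta+25600\kappa^2<1/64,$$
which completes the induction.

At the last level we have $\Pr[x\ne x']\le1/64$. If $x$ lies in a non-singleton class, then $x'\ne x$ with probability at least $1/2$. So at most $n/32$ nodes lie in such classes. $\square$

**Lower bounds in Theorems 1 and 2.** For Theorem 1, take $L=\log^*m$, so that $m\le n$. Lemma 14 and Proposition 15 give
$$\mathcal R_m(\mathcal F_{\mathrm{WL}}^\lambda)\ge\tfrac12\min\big\{1,\ c_0\lambda/(4\sqrt L)\big\}.$$

For Theorem 2, take $L=\lfloor c\varepsilon^{-2}\rfloor$ with $c<c_0^2/16$. The case $L=0$ is trivial. Otherwise Lemma 14, with $m=2n$, gives at least $n\ge\mathrm{Tow}(L)$ graphs at pairwise distance at least $c_0/(2\sqrt L)>2\varepsilon$. No ball of radius $\varepsilon$ contains two of them. $\square$

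### C.4 Lower bounds for node marking

**Proof of Theorem 4.** For a graph $H$, let $\mathcal Q_v$ be the stable partition of $(H,v)$. Let $\mathcal U_v\subseteq\mathbb F_2^n$ be the span of the indicator vectors of its classes. Then $\dim\mathcal U_v=|\mathcal Q_v|$, and $\mathcal U_v$ contains the unit vector $e_v$. Since $\mathcal Q_v$ is equitable, $A_H\mathcal U_v\subseteq\mathcal U_v$.

Call $H$ *bad* if $|\mathcal Q_v|\le0.95n$ for every $v$. A partition with $y$ nodes in non-singleton classes has at most $n-y/2$ classes. So a graph that is not bad has the required node. We show that bad graphs are very rare, distinguishing two cases.

**Case 1: some $\mathcal Q_v$ has between $0.1n$ and $0.95n$ classes.** There are at most $n^n$ partitions of $[n]$. For each relevant partition, Lemma 11 applies with $0.05n\le k\le0.5n$. On this interval, concavity gives
$$k(n-3k/2-1/2)\ge0.046n^2-n.$$
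This case therefore has probability at most $n^n2^{-0.046n^2+n}$ under $\mathbb G(n,1/2)$.

**Case 2: every $\mathcal Q_v$ has fewer than $0.1n$ classes.** Start from $Z=\{0\}$. While $\dim Z<0.1n$, choose $v$ with $e_v\notin Z$ and replace $Z$ by $Z+\mathcal U_v$. The process ends with an $A_H$-invariant subspace of dimension $z\in[0.1n,0.2n]$. We count the subspaces that can arise in this way, over all graphs.

Suppose a step raises the dimension by $j\ge1$. The new space is spanned by the old space, the vector $e_v$, and $j-1$ further class indicators. These indicators have disjoint supports, so a single map $[n]\to\{0,\dots,j-1\}$ specifies them all. Since $j^{1/j}\le3^{1/3}$ for every positive integer $j$, the step has at most
$$nj^n\le(n\,3^{n/3})^j$$
outcomes.

There are at most $2^z$ sequences of increments with sum $z$. Hence at most $(2n\,3^{n/3})^z$ subspaces of dimension $z$ can arise. Using $\frac13\log_23<0.53$ and Lemma 11, this case has probability at most
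$$\sum_{0.1n\le z\le0.2n}2^{z(0.53n+\log_2n+1)}\,2^{-z(0.7n-1/2)}\le2^{-0.016n^2}$$
for large $n$.

**Adversarial edits.** By the two cases, bad graphs form a fraction at most $2^{-n^2/70}$ of $\mathcal G_n$ for large $n$. An edit ball of radius $1/800$ contains at most $2^{h_2(1/800)n^2/2}\le2^{n^2/140}$ graphs. Thus at most a fraction $2^{-n^2/140}$ of all graphs lie within $1/800$ of a bad graph. $\square$

**Lower bounds in Theorem 5.** Let $G$ satisfy the conclusion of Theorem 4. Suppose $\mathrm d(G,H)\le1/800$ and $T(H')=T(H)$. Choose $v$ such that the stable partition of $(H,v)$ is nearly discrete. Since $T$ refines $T_{\mathrm{NM}}$, some node $v'$ satisfies $T_{\mathrm{WL}}(H',v')=T_{\mathrm{WL}}(H,v)$. The two stable partitions then have the same parameters.

Hence $G$ is $(T,1/800)$-resilient, and Lemma 14 gives the lower bound on $\mathcal R_m$. Taking $m=\lfloor2^{n^2/10}\rfloor$ in that lemma gives the shattered set. $\square$

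### C.5 Cut continuity and random graph models

**Proof of Theorem 6.** Put $\ell=\log^*(1/\mathrm d_\square(G,H))\ge1$. If $\ell\le20$, use $\mathrm d_{\mathrm{WL}}\le1$. Otherwise take $q=\lfloor\sqrt{(\ell-1)/5}\rfloor\ge2$. Then $\mathrm{Tow}(5q^2)<1/\mathrm d_\square(G,H)$, and Proposition 12 gives $\mathrm d_{\mathrm{WL}}(G,H)\le69/q$. $\square$

**Proof of Corollary 7.** Suppose each component of the mixture has a fixed graph $G_0$ with $\mathbb E\,\mathrm d_{\mathrm{WL}}(G,G_0)\le\varepsilon$. Replace every sample graph by the graph $G_0$ of the component that generated it. Lemma 8 then gives $\mathcal R_m\le\sqrt{J/m}+\lambda\varepsilon$. It remains to find $G_0$.

(a) We may assume that $n$ is large. We use two published facts about the cut distance $\delta_\square$ of graph limit theory.

- With probability at least $1-e^{-n/(2\log n)}$, we have $\delta_\square(\mathbb G(n,W),W)\le22/\sqrt{\log n}$ [16, Lemma 10.16].
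- Graphs of the same order satisfy $\mathrm d_\square\le32\,\delta_\square^{1/67}$ [6, Theorem 2.3].

Two independent samples $G,G'$ therefore satisfy $\mathrm d_\square(G,G')\le C(\log n)^{-1/134}$, except with probability at most $2e^{-n/(2\log n)}$. Theorem 6 gives
$$\mathbb E\,\mathrm d_{\mathrm{WL}}(G,G')\le C/\sqrt{\log^*n}.$$
Some fixed value $G_0$ of $G'$ satisfies the same bound.

(b) Let $V_1,\dots,V_K$ be the blocks, of size $s=n/K$. Let $r_{ij}$ be the largest even integer not exceeding $\mathbb E\deg(x,V_j)$ for $x\in V_i$. This degree has variance at most $sp$, and $sp\ge1$. Hence
$$\mathbb E|\deg(x,V_j)-r_{ij}|\le\sqrt{sp}+2\le3\sqrt{sp}.$$
Lemma 9 moves $G$ into one fixed 1-WL class at expected cost at most
$$\frac5{n^2}\cdot nK\cdot3\sqrt{sp}=15\sqrt{Kp/n}.$$
Any member of that class serves as $G_0$. $\square$

The upper bound in Theorem 5 is part (b) with $J=K=1$ and $p=1/2$.
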